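# Active Learning for Optimal Generalization in Matérn Models: The Hexagonal, $E_8$ and Leech Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly optimal sample points for learning a Matérn random function of 2, 8 or 24 variables from noisy values. For every smoothness, correlation length and noise level, and every sampling density above a finite threshold, the hexagonal, $E_8$ and Leech lattices minimize the generalization error among all designs of that density. No other periodic design does. The generalization error couples arbitrarily many sample points, so this does not follow from the known optimality of these lattices for pair energies. We show that the excess Gaussian pair energy of a design controls all smooth, rotation invariant, short-range many-point interactions, and we reduce the generalization error to such interactions. We also show that a threshold is necessary: for smooth targets and little noise, no lattice is optimal in any dimension larger than one.

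**Keywords**

active learning, optimal design, generalization error, Gaussian process regression, kriging, universal optimality.

## 1 Introduction

The accuracy of a function learned from noisy examples depends on where the examples are taken. *Active learning*, or *optimal design*, asks for the sample points with the smallest generalization error. Sugiyama and Ogawa [15] studied the exact, global form of this question for unbiased learning in a finite dimensional reproducing kernel Hilbert space whose kernel has constant diagonal. They showed that tight frames of sampling functions are optimal, and that rectangular grids give such frames for trigonometric polynomials. Their argument needs at least as many sample points as the model has dimensions. It therefore does not reach the infinite dimensional models used in kernel regression and spatial statistics, of which the Matérn model is the standard example.

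For such models, the comparison of planar designs goes back to Matérn [12] and to Dalenius, Hájek and Zubrzycki [9]. Numerical comparisons of grids often favor the hexagonal (equilateral triangular) lattice [18], and the best *lattices* have been studied in limiting regimes [11]. Exact optima are known for the Ornstein–Uhlenbeck process in one variable [2], and within the class of rectangular grids for a separable model [10]. To our knowledge, no design has been proved optimal among all designs for an isotropic Matérn model in more than one variable.

We prove such a theorem in dimensions 2, 8 and 24. The deep external input is *universal optimality* [6], a statement about sums over pairs of points. It was proved for $E_8$ and the Leech lattice in [7], and for the hexagonal lattice in the recent preprint [13], on which our planar case depends. Our task is to pass from pair energies to the generalization error, which involves the inverse of the whole kernel matrix, without losing exactness.

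Section 2 sets up the problem. Section 3 states the optimality theorem and explains its mechanism. Section 4 shows that lattices fail when the noise is small. Appendix A develops the tools for many-point interactions, and Appendix B contains all proofs.

## 2 Formulation of supervised learning

### 2.1 Matérn models

We write $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, and $g^\vee$ for the inverse transform. The closed ball of radius $n$ about $t$ is $B(t,n)$, and $B_n=B(0,n)$.

The target $f$ is a centered stationary Gaussian function on $\mathbf R^L$ with covariance $K=\lambda^\vee$, where
$$\lambda(\xi)=A(\kappa^2+|\xi|^2)^{-r},\qquad A,\kappa>0,\quad r>L/2. \tag{1}$$
This is the Matérn model of smoothness $r-L/2$. Its reproducing kernel Hilbert space $H$ has the norm $\|g\|_H^2=\int|\hat g|^2/\lambda$.

A *design* is a locally finite multiset $X\subset\mathbf R^L$. At each $x\in X$ we observe $y_x=f(x)+\epsilon_x$, with independent Gaussian noise of variance $\sigma^2>0$. Put $Q_n=[-n/2,n/2)^L$. The design has *density at most* $\rho$ if $\limsup_n n^{-L}\#(X\cap Q_n)\le\rho$. It is *periodic* if it is invariant under a full rank lattice of translations.

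### 2.2 Generalization measure and learning method

The best learning method is the conditional mean. Let $v_X(t)$ be its mean squared error at $t$. The generalization error is
$$J(X)=\liminf_{n\to\infty}n^{-L}\int_{Q_n}v_X(t)\,dt. \tag{2}$$

For every real $g\in H$,
$$v_X(t)\ge 2g(t)-\|g\|_H^2-\sigma^{-2}\sum_{x\in X}g(x)^2. \tag{3}$$
Indeed, for finite or periodic $X$ the sampling operator $\mathsf S:H\to\ell^2(X)$ is bounded, and $v_X(t)=\langle K_t,(I+\sigma^{-2}\mathsf S^*\mathsf S)^{-1}K_t\rangle_H$ with $K_t=K(\cdot-t)$. In these cases equality holds in Eq.(3) for some $g$ with $\|g\|_H^2\le v_X(t)\le K(0)$. A general design is exhausted by finite ones.

Rescaling inputs and outputs reduces the problem to $\rho=\sigma=1$. It replaces $\kappa$ by $\kappa\rho^{-1/L}$ and $A$ by $a=A\sigma^{-2}\rho^{1-2r/L}$. In these *normalized units* we put
$$b=(a+\kappa^{2r})^{1/(2r)}. \tag{4}$$
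This is the bandwidth of the filter $\lambda/(1+\lambda)$.

## 3 Active learning for optimal generalization

### 3.1 Optimal design of sample points

For $L=2,8,24$, let $\Lambda$ be the hexagonal, $E_8$ or Leech lattice, scaled to density one. A *copy* of $\Lambda$ is its image under an isometry of $\mathbf R^L$.

**Theorem 1** *Let $L\in\{2,8,24\}$ and $r>L/2$. There is a constant $C_*=C_*(L,r)$ such that, whenever*
$$\rho\ge C_*\max\left\{\kappa^L,\ (A/\sigma^2)^{L/(2r-L)}\right\}, \tag{5}$$
*every design $X$ of density at most $\rho$ satisfies*
$$J(X)\ge J(\rho^{-1/L}\Lambda). \tag{6}$$
*A periodic design of density $\rho$ gives equality if and only if it is congruent to $\rho^{-1/L}\Lambda$.*

There is no error term in Eq.(6). The competing designs may be aperiodic, clustered or replicated. In particular, rectangular grids, which are optimal in the models of [15], are strictly suboptimal here. Uniqueness cannot extend to all designs, since changing finitely many points does not affect $J$.

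### 3.2 Mechanism of achieving optimal generalization

We use normalized units. For a periodic design of density one, $\operatorname{av}_x$ denotes the mean over its points and $\operatorname{av}_t$ the mean over space.

Let $\mathcal K$ be the Banach space of continuous complex functions, $C^2$ away from the origin, with
$$\|k\|_{\mathcal K}=\max_{0\le j\le2}\ \sup_{x\ne0}\,(1+|x|)^{2L+8}|x|^j|\nabla^jk(x)|<\infty .$$
Define the *excess pair energy* and the *defect* of $X$ by
$$E_k(X)=\operatorname{av}_x\sum_{y\in X}k(y-x)-\sum_{v\in\Lambda}k(v),\qquad D(X)=\sup_{k\text{ radial},\ \|k\|_{\mathcal K}\le1}|E_k(X)|. \tag{7}$$
Let $G_s$ be the Gaussian with $\hat G_s(\xi)=e^{-s|\xi|^2}$. We use universal optimality only in the following form.

**Proposition 1** *([7, Theorem 1.4] for $L=8,24$; [13] for $L=2$.) Every periodic set $X$ of density one satisfies $E_{G_s}(X)\ge0$ for all $s>0$.*

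By continuity this also holds for multisets. It implies the following quantitative strengthening.

**Lemma 1** *There is $C=C(L)$ such that every periodic design of density one satisfies*
$$D(X)\le C\int_1^2E_{G_s}(X)\,ds .$$
*Moreover, $D(X)=0$ only if $X$ is a copy of $\Lambda$.*

Uniqueness results for pair energies appear in [7][4], and a stability theorem for sphere packings in [3]. Our proof of Lemma 1 uses analyticity in $s$. It needs no information about the auxiliary functions used to prove Proposition 1.

The main step toward Theorem 1 is the next bound.

**Lemma 2** *There are $b_0,\delta>0$, depending only on $L$ and $r$, with the following property. If $b\le b_0$, then for every periodic design $X$ of density one there is a periodic design $X^\circ$, obtained by moving a fraction $\vartheta\ge0$ of its points, such that*
$$J(X)-J(\Lambda)\ge\delta\,a^3b^{L-4r}\bigl(\vartheta+D(X^\circ)\bigr). \tag{8}$$

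The idea is to split the target into low and high frequencies. When the low frequencies are learned, the high frequencies act as weak correlated noise. To leading order, the cost of this noise is a pair energy whose potential is nearly a mixture of Gaussians. The remaining terms involve many points, so it is not enough that they are small. Their deviation from the lattice value must be small *relative to $D(X)$*, however small $D(X)$ is. Appendix A supplies this estimate.

### 3.3 Calculation of learning result functions

**Proposition 2** *[14] Let $\Lambda'$ be a lattice of density $\rho$ with dual lattice $\Lambda'^*$, and put*
$$\hat W(\xi)=\frac{\lambda(\xi)}{\sigma^2/\rho+\sum_{q\in\Lambda'^*}\lambda(\xi+q)} .$$
*The learning result at $t$ is $\rho^{-1}\sum_{x\in\Lambda'}y_xW(t-x)$, and*
$$J(\Lambda')=\int\lambda(\xi)\bigl(1-\hat W(\xi)\bigr)d\xi. \tag{9}$$

Under Condition (5), Eq.(9) with $\Lambda'=\rho^{-1/L}\Lambda$ is therefore the exact minimum over all designs and all learning methods. It is attained by one fixed filter, without matrix inversion.

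## 4 Failure of lattice designs at low noise

The noise term in Condition (5) cannot be removed for all $r$.

**Theorem 2** *Let $L\ge2$ and $\rho=A=1$. There are constants $C,\varepsilon>0$ and $\theta>1$, and a periodic design $X$ of density one, all depending only on $L$, with the following property. If $2r\ge L+1$, $\kappa\le\varepsilon$, and $\sigma$ is sufficiently small in terms of $L$ and $r$, then*
$$J(X)\le C\theta^{-r}J(\Lambda')\quad\text{for every lattice }\Lambda'\text{ of density one}.$$

Take $L\in\{2,8,24\}$, $r$ large and $\kappa$ small. By Theorems 1 and 2, for the same target and the same density, $\Lambda$ is exactly optimal at high noise, while at low noise every lattice is beaten by a large factor.

## 5 Conclusion

The hexagonal, $E_8$ and Leech lattices are exactly optimal designs for Matérn models at all sufficiently high sampling densities, and this can fail below the threshold. The constant $C_*$ comes from compactness arguments and is not explicit. Locating the transition, and finding the optimal designs below it, remain open.

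## A Local functionals of designs

Here $L\in\{2,8,24\}$. We use the following classical facts [8].

- Nonzero vectors of $\Lambda$ and $\Lambda^*$ are longer than 1.
- The group $\operatorname{Aut}\Lambda$ acts irreducibly on $\mathbf R^L$.
- $E_8$ is the only even unimodular lattice of rank 8. The Leech lattice is the only one of rank 24 without vectors of squared length 2.
- An even planar lattice has determinant at least 3, with equality only for the hexagonal one.

Let $n_L$ be twice the largest size of a $\frac12$-separated subset of a unit ball, and fix $n_0\ge n_L$. Let $\mathcal X$ be the class of designs with at most $n_0$ points in every open unit ball. Let $\mathcal P\subset\mathcal X$ consist of the periodic designs of density one. Constants in this appendix depend only on $L$ and $n_0$.

**Definition 1** *A Borel function $\Psi:\mathcal X\to\mathbf C$ has range $n\ge2$ and size $s$ if the following hold.*

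1. *$\Psi(X)$ depends only on $X\cap B_n$, and $|\Psi|\le s$.*
2. *Let $\Lambda'$ be a copy of $\Lambda$, and let $u$ be a $C^1$ vector field with $u(0)=0$ and $\varepsilon=\sup\|\nabla u\|\le\frac14$. Then $\theta\mapsto\Psi((\mathrm{id}+\theta u)\Lambda')$ is $C^2$ on $[0,1]$, with $j$-th derivative bounded by $s\varepsilon^j$ for $j=1,2$. Its derivative at $0$ is a linear function $\Psi'_{\Lambda'}[u]$ of $u$.*

*The Banach space $\mathcal A$ of local functionals consists of the sums $\Psi=\sum_i\Psi_i$ of such functions with finite norm $\|\Psi\|=\inf\sum_is_in_i^{L+7}$. We call $\Psi$ invariant if $\Psi(RX)=\Psi(X)$ for all $R\in O(L)$.*

**Lemma 3** *We have $\|\Psi_1\Psi_2\|\le4\|\Psi_1\|\|\Psi_2\|$. For $k\in\mathcal K$ and $\Psi\in\mathcal A$, the functionals*
$$\sum_{x\in X}k(x)\Psi(X-x)\qquad\text{and}\qquad\int k(t)\Psi(X-t)\,dt$$
*have norm at most $C\|k\|_{\mathcal K}\|\Psi\|$. The functional*
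$$\sum_{x_1,\dots,x_j\in X}k(x_1)k(x_2-x_1)\cdots k(x_j-x_{j-1})k(x_j)$$
*has norm at most $(C\|k\|_{\mathcal K})^{j+1}$.*

Fix real radial Schwartz functions $\varphi,\psi$ whose Fourier transforms are supported in $B_{1/2}$, with $\varphi>0$, $\int\varphi=1$, and $\hat\psi=1$ on $B_{1/4}$. Put $\varrho_X(t)=\sum_{x\in X}\varphi(x-t)$. By Poisson summation, $\varrho_X\equiv1$ when $X$ is a copy of $\Lambda$. For every periodic design of density one,
$$E_{\varphi*\varphi}(X)=\operatorname{av}_t(\varrho_X(t)-1)^2. \tag{10}$$

The next lemma describes a design by local lattice charts, an approach familiar from Theil's crystallization theorem [16].

**Lemma 4** *There is a radial Schwartz function $k_*$, depending on $n_0$, such that $D_*=E_{k_*}$ has the following properties.*

*(a) For every periodic design of density one,*
$$D_*(X)\ge E_{\varphi*\varphi}(X)+\tfrac12\operatorname{av}_x\#\{y\in X\setminus\{x\}:|y-x|<\tfrac12\}.$$

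*(b) For $X\in\mathcal P$ there are copies $\Lambda_t$ of $\Lambda$ and periodic functions $d_n(t)\ge0$, $n\ge2$, with*
$$\operatorname{av}_td_n(t)^2+\operatorname{av}_xd_n(x)^2\le Cn^{L+4}D_*(X). \tag{11}$$
*If $d_n(t)\le\frac14$, then $X-t$ coincides on $B_n$ with $(\mathrm{id}+u)\Lambda_t$ for a $C^1$ field $u$ with $u(0)=0$ and $|u|,\|\nabla u\|\le d_n(t)$.*

Note that $D_*\le CD$ by Eq.(7).

**Lemma 5** *Let $X\in\mathcal P$ and $\Psi\in\mathcal A$.*

*(a) If $\Psi$ vanishes on all copies of $\Lambda$, then $\operatorname{av}_t|\Psi(X-t)|^2\le C\|\Psi\|^2D_*(X)$.*

*(b) If $\Psi$ is invariant, then $|\operatorname{av}_x\Psi(X-x)-\Psi(\Lambda)|\le C\|\Psi\|D_*(X)$.*

*(c) If $\Psi$ is invariant, then $|\operatorname{av}_t\Psi(X-t)-\operatorname{av}_t\Psi(\Lambda-t)|\le C\|\Psi\|D_*(X)$.*

The essential point is that (b) and (c) contain $D_*$ rather than $\sqrt{D_*}$.

**Definition 2** *A function $\mathcal F$ on $\mathcal P$ has order $\varepsilon$ if there are a number $z$ and a functional $\Psi$ with $\|\Psi\|\le C\varepsilon$ such that*
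$$|\mathcal F(X)-z-\operatorname{av}_t\Psi(X-t)|\le C\varepsilon D(X)\qquad\text{for all }X\in\mathcal P.$$

If such an $\mathcal F$ is invariant under $O(L)$, we may average $\Psi$ over $O(L)$. Lemma 5(c) then gives
$$|\mathcal F(X)-\mathcal F(\Lambda)|\le C\varepsilon D(X). \tag{12}$$

The last lemma handles long-range interactions.

**Lemma 6** *Let $\Psi_1,\Psi_2\in\mathcal A$, and let $W\in L^1$ have $\hat W\in C^2$ supported in $B_{1/4}$. Then*
$$\operatorname{av}_t\ \Psi_1(X-t)\int W(y-t)\Psi_2(X-y)\,dy$$
*has order $\|\hat W\|_{C^2}\|\Psi_1\|\|\Psi_2\|$. If $\Psi_2$ vanishes on all copies of $\Lambda$, the $C^2$ norm may be replaced by the $C^1$ norm.*

## B Proofs of theorems and lemmas

### B.1 Lemma 3

The product bound is Leibniz's rule. For the other bounds, cut $k$ smoothly into dyadic pieces $\tilde k$ supported in $B_{n'}$, $n'=2,4,8,\dots$, with
$$|x|^j|\nabla^j\tilde k|\le s':=C\|k\|_{\mathcal K}\,n'^{-2L-8}.$$
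Put $T=\mathrm{id}+\theta u$. Since $|u(x)|\le\frac43\varepsilon|Tx|$, the $j$-th derivative of $\tilde k(Tx)$ in $\theta$ is at most $Cs'\varepsilon^j$. The same holds for $\tilde k(Tx-Ty)$. Moreover,
$$T\Lambda'-Tx=(\mathrm{id}+\theta u_x)(\Lambda'-x),\qquad u_x=u(x+\cdot)-u(x).$$
If $\Psi$ has range $n$ and size $s$, then $\sum_x\tilde k(x)\Psi(X-x)$ therefore has range $n+n'\le nn'$ and size $Cn'^Lss'$. The same is true of the integral, after the substitution $t\to Tt$, whose Jacobian is a polynomial in $\theta$ with $j$-th derivative $O(\varepsilon^j)$. Summing the pieces proves both bounds.

For the last functional, cut the first $j$ factors into pieces, leave the last factor uncut, and apply the same estimates. ■

### B.2 Lemma 4

Let $\mathcal S$ be $\frac2{\sqrt3}\{1,2,\dots\}$, $\{2,4,\dots\}$ or $\{4,6,\dots\}$ for $L=2,8,24$. It contains the nonzero squared lengths of $\Lambda$. Fix a basis $e_1,\dots,e_L$ of $\Lambda$. Choose $R_1$ so that, for every copy of $\Lambda$, every ball of radius $R_1-3$ contains points of that copy congruent to $0,e_1,\dots,e_L$.

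Say that $X$ is *$\varepsilon$-close* to a copy $\Lambda'$ on a ball $U$ if

- every point of $X\cap U$ is within $\varepsilon$ of $\Lambda'$, and
- for every $v\in\Lambda'\cap U$, the ball $B(v,\frac14)$ contains exactly one point of $X$, which is within $\varepsilon$ of $v$.

For a radius $R_0\ge R_1+2$ to be chosen, put
$$e(t)=\sum_{x\ne y\in X\cap B(t,R_0)}\operatorname{dist}(|x-y|^2,\mathcal S)^2+\int_{B(t,R_0)}(\varrho_X-1)^2,$$
where $x,y$ are distinct elements of the multiset.

**Step 1: one chart.** We claim that for each $\varepsilon_0>0$, if $R_0$ is large enough and $e(0)$ is small enough, then $X\in\mathcal X$ is $\varepsilon_0$-close to a copy on $B_{R_1+2}$.

Otherwise, counterexamples with $R_0\to\infty$ and $e(0)\to0$ have a local limit $X_\infty$. All its squared distances lie in $\mathcal S$, and $\varrho_{X_\infty}\equiv1$. In particular it has density one. We identify it by an integrality argument as in [5].

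Translate so that $0\in X_\infty$. By polarization, $X_\infty$ generates a full rank lattice $\Lambda_\infty$ that is even, after squared lengths are multiplied by $\sqrt3$ when $L=2$. Hence $\Lambda_\infty$ has density at most one, and therefore exactly one. It is thus hexagonal or even unimodular, so $\varrho_{\Lambda_\infty}\equiv1$. Since $\varphi>0$, this forces $X_\infty=\Lambda_\infty$. By the facts listed in Appendix A, $X_\infty$ is a copy of $\Lambda$. This contradiction proves the claim.

Fix $\varepsilon_0$ small, and then fix $R_0$. For the points of $X$ matched to lattice points in $B_{R_1+1}$, the element of $\mathcal S$ nearest to each squared distance is the corresponding squared lattice distance. The two therefore differ by at most $\sqrt{e(0)}$. The lattice points include a fixed nondegenerate simplex, so the configuration, modulo isometries, is locally a Lipschitz function of its squared distances. Consequently, whenever $e(t)$ is small enough, $X$ is $C\sqrt{e(t)}$-close to a copy on $B(t,R_1)$.

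**Step 2: overlapping charts.** Suppose $X$ is $\varepsilon$-close to both $\Lambda'$ and $\Lambda''$ on $B(z,R_1-3)$, with $\varepsilon$ small. The simplex of $\Lambda'$ in this ball is within $2\varepsilon$ of points of $\Lambda''$. Since $\mathcal S$ is discrete, the two simplices are congruent. The resulting isometry $U$ maps $\Lambda'$ into $\Lambda''$, and onto it because the densities agree. Thus
$$U\Lambda'=\Lambda'',\qquad|Uy-y|\le C\varepsilon(1+|y-z|)\quad\text{for all }y. \tag{13}$$

**Step 3: large charts.** Tile space by cubes of diameter 1. In each cube choose a point where $e$ is at most its mean over the cube. With $C_0$ large, put
$$d_n(t)=C_0n^2\Bigl(\int_{B(t,n+3)}e\Bigr)^{1/2}.$$
If $d_n(t)\le\frac14$, Step 1 applies at the chosen point of every cube meeting $B(t,n+2)$. Each such cube is joined to the cube of $t$ by $O(n)$ adjacent ones. Composing the isometries (13) shows that $X$ is $Cd_n(t)/C_0$-close on $B(t,n+2)$ to the copy belonging to the cube of $t$. This copy does not depend on $n$.

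If the copy has a point within $\frac13$ of $t$, translate it so that this point coincides with its partner in $X$. Call the result $t+\Lambda_t$. Interpolate the displacements of the points of $\Lambda_t\cap B_{n+1}$ by bump functions of radius $\frac14$. This gives the required $u$, with $u(0)=0$. If $d_2(t)>\frac14$, choose $\Lambda_t$ arbitrarily.

Finally, choose a smooth radial function $k_0\ge0$ of compact support that vanishes on $\Lambda\setminus\{0\}$ and satisfies $k_0(x)\ge\operatorname{dist}(|x|^2,\mathcal S)^2$ on $B_{2R_0}$. Put $k_*=k_0+\varphi*\varphi$. Then (a) holds, and $\operatorname{av}_te\le CD_*$ by Eq.(10). This gives Eq.(11). ■

### B.3 Lemma 5

**(a)** A piece of range $n_i$ and size $s_i$ satisfies $|\Psi_i(X-t)-\Psi_i(\Lambda_t)|\le8s_id_{n_i}(t)$. Sum over $i$, use $\Psi(\Lambda_t)=0$, and apply Minkowski's inequality and Eq.(11).

**(b)** After averaging over $O(L)$, we may assume that the pieces of $\Psi$ are invariant. First let $\Psi$ be a single piece, of range $n$ and size $s$.

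Choose $n'=Cn\ge R_1$ so that $e_i\in B_{n'}$ and every $v\in\Lambda\cap B_n$ is joined to $0$ by $O(n)$ steps $\pm e_i$ inside $B_{n'}$. Call $x\in X$ *good* if $d_{10n'}(x)\le\varepsilon_1/n$, where $\varepsilon_1$ is a small constant. Put $\Delta=n^{L+6}D_*(X)$. By Eq.(11), the fraction of points that are not good is $O(\Delta)$.

Choose the charts of radius $10n'$ at the good points periodically. A *frame* is a pair $\mathfrak f=(x,R)$ with $x$ good, $R\in O(L)$ and $R\Lambda=\Lambda_x$. With $u$ the field of the chart at $x$, put
$$u_{\mathfrak f}(v)=R^{-1}u(Rv),\qquad y_{\mathfrak f}(v)=x+R\bigl(v+u_{\mathfrak f}(v)\bigr).$$
Then $y_{\mathfrak f}(v)\in X$ for $v\in\Lambda\cap B_{9n'}$.

Let $\mathbf E$ denote the sum over frames modulo periods, divided by $|\operatorname{Aut}\Lambda|$ times the number of points in a period. Put $\bar u=\mathbf Eu_{\mathfrak f}$. This map commutes with $\operatorname{Aut}\Lambda$. Taylor's formula gives
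$$\operatorname{av}_x\Psi(X-x)=\Psi(\Lambda)+\Psi'_\Lambda[\bar u]+O(s\Delta). \tag{14}$$
The quantity $\Psi'_\Lambda[u]$ depends only on the values of $u$ on $\Lambda\cap B_n$. By interpolation with bump functions, it is at most $Cs$ times their maximum. We show that $\bar u$ is nearly linear there.

Fix $v\in\Lambda\cap B_{2n'}$. If $x'=y_{\mathfrak f}(v)$ is good, Eq.(13), applied to the charts at $x$ and $x'$, gives a frame $\mathfrak f'$ at $x'$ with
$$y_{\mathfrak f'}(w)=y_{\mathfrak f}(v+w)\qquad(w\in\Lambda\cap B_{3n'}).$$
Indeed, the two sides are points of $X$ at distance $O(\varepsilon_1)$ inside one chart, so they coincide.

Taking $w=-v$ and $w=e_i-v$ shows that $\mathfrak f\mapsto\mathfrak f'$ is injective. This map commutes with the periods. The frames outside its domain have $\mathbf E$-mass $O(\Delta)$, and hence so do those outside its image. For $|w|\le2n'$ we obtain
$$\mathbf E\bigl(|y_{\mathfrak f}(v+w)-y_{\mathfrak f}(v)|^2-|w|^2\bigr)=\mathbf E\bigl(|y_{\mathfrak f}(w)-y_{\mathfrak f}(0)|^2-|w|^2\bigr)+O(\Delta).$$
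Put $z(v,w)=\bar u(v+w)-\bar u(v)-\bar u(w)$. Expanding the squares and using Eq.(11) gives
$$z(v,w)\cdot w=O(\Delta). \tag{15}$$

For $v,w,w'\in\Lambda\cap B_{n'}$ we have
$$z(v,w)-z(v,w')=z(v+w',w-w')-z(w',w-w').$$
Take the inner product with $w-w'$ and use Eq.(15). It follows that $\tau(v,w,w')=z(v,w)\cdot w'$ is antisymmetric in its last two arguments, up to $O(\Delta)$. It is symmetric in its first two. Alternating the two exchanges three times gives $\tau=-\tau+O(\Delta)$. Taking $w'=e_i$, we conclude that $z(v,w)=O(\Delta)$.

Hence $\bar u(v)=Pv+O(n\Delta)$ on $\Lambda\cap B_n$ for some matrix $P$. By averaging, we may assume that $P$ commutes with $\operatorname{Aut}\Lambda$. By irreducibility, the symmetric part of $P$ is a scalar $\beta_n$. The antisymmetric part is annihilated by $\Psi'_\Lambda$, because $\Psi$ is invariant.

To remove the dependence on $n$, let $\mu$ be the minimal squared length of $\Lambda$ and $N_\mu$ the number of minimal vectors. Define
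$$\beta=\frac1{2\mu N_\mu}\operatorname{av}_x\sum_{y\in X:\ ||y-x|^2-\mu|<1/2}\bigl(|y-x|^2-\mu\bigr).$$
Expanding in frames at the good points gives $\beta=\beta_n+O(n\Delta)$. Substitute this into Eq.(14) and sum the pieces. For every invariant $\Psi\in\mathcal A$ we get
$$\operatorname{av}_x\Psi(X-x)=\Psi(\Lambda)+\beta\,\Psi'_\Lambda[\mathrm{id}]+O(\|\Psi\|D_*). \tag{16}$$

Apply this to $\Psi(X)=\sum_{y\in X}(\varphi*\varphi)(y)$. Poisson summation gives $\Psi((1+\theta)\Lambda)=(1+\theta)^{-L}$ for small $\theta$. Thus $E_{\varphi*\varphi}(X)=-L\beta+O(D_*)$, and $\beta=O(D_*)$ by Lemma 4(a). Now Eq.(16) proves (b).

**(c)** Apply (b) to $\tilde\Psi(X)=\int\varphi(t)(2-\varrho_X(t))\Psi(X-t)\,dt$. Since
$$\operatorname{av}_x\tilde\Psi(X-x)=\operatorname{av}_t\bigl(1-(\varrho_X(t)-1)^2\bigr)\Psi(X-t),$$
the claim follows from Eq.(10) and Lemma 4(a). ■

### B.4 Lemma 6

Let $\hat\Psi(p)$ be the Fourier coefficients of the periodic function $t\mapsto\Psi(X-t)$. For a copy of $\Lambda$, they vanish when $0<|p|\le1$.

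Convolve $\Psi$ with a Schwartz function whose transform is supported in $B_1$ and equals the coordinate $p_i$ on $B_{1/2}$. The result lies in $\mathcal A$ and vanishes on all copies. Lemma 5(a) therefore gives
$$\sum_{|p|\le1/2}|p|^2|\hat\Psi(p)|^2\le C\|\Psi\|^2D(X). \tag{17}$$

Write $W=W_0+W_1$, where $\hat W_0(p)=\hat\psi(p)(\hat W(0)+p\cdot\nabla\hat W(0))$. By Lemma 3, the contribution of $W_0$ is the average of a local functional of the required norm. The function $\hat W_1$ is supported in $B_{1/2}$ and is bounded by $C\|\hat W\|_{C^2}|p|^2$. Its contribution is bounded by Parseval's identity, the Cauchy–Schwarz inequality and Eq.(17).

If $\Psi_2$ vanishes on all copies, use $|\hat W_1(p)|\le C\|\hat W\|_{C^1}|p|$ instead. Then apply Eq.(17) to $\Psi_1$ and Lemma 5(a) to $\Psi_2$. ■

### B.5 Lemma 1

Take $n_0=n_L$, so that all constants depend only on $L$. We first show that
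$$D(X)\le CD_*(X) \tag{18}$$
for every periodic design of density one. For $X\in\mathcal P$ this is Lemma 5(b).

In general, delete every point that has another point at distance less than $\frac12$. Then add a periodic $\frac12$-separated set with the same density as the deleted points. Such a set can be chosen greedily, after passing to a period lattice without short vectors, because a ball of radius $\frac12$ has volume at most one. The resulting design $\tilde X$ is in $\mathcal P$.

Tile space by congruent cubes of diameter less than $\frac12$. By Lemma 4(a), the mean square number of deleted points in a cube is at most $CD_*(X)$. Summing over pairs of cubes gives
$$|E_k(X)-E_k(\tilde X)|\le C\|k\|_{\mathcal K}D_*(X).$$
In particular $D_*(\tilde X)\le CD_*(X)$, and Eq.(18) follows.

Suppose now that the asserted inequality fails. By Eq.(18), there are designs $X_j$ with $D_*(X_j)>0$ and
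$$\frac1{D_*(X_j)}\int_1^2E_{G_s}(X_j)\,ds\to0 .$$
The linear functionals $k\mapsto E_k(X_j)/D_*(X_j)$ are uniformly bounded on the radial part of $\mathcal K$. Let $\mathcal L$ be a weak-$*$ cluster point. Then $\mathcal L(k_*)=1$.

By Proposition 1, $\mathcal L(G_s)\ge0$. Its integral over $[1,2]$ is zero, so it vanishes on that interval. The map $\alpha\mapsto e^{-\alpha|x|^2}$ is holomorphic from $\operatorname{Re}\alpha>0$ into $\mathcal K$. Hence $\mathcal L$ annihilates all these complex Gaussians.

Their closed span contains every radial Schwartz function, a fact also used in [7]. To see this, write a smooth radial function of compact support as $e^{-|x|^2}F(|x|^2)$ with $F\in C_c^\infty(\mathbf R)$, apply Fourier inversion to $F$, and then approximate. Thus $\mathcal L(k_*)=0$, a contradiction.

Finally, if $D(X)=0$, then $D_*(X)=0$. Lemma 4(a) gives $X\in\mathcal P$, and Lemma 4(b) shows that $X$ is a copy of $\Lambda$. ■

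### B.6 Lemma 2

We choose a splitting parameter $S$, then $n_0$, and finally $b_0$. Unless stated otherwise, constants may depend on $L,r,S,n_0$, but not on $a,\kappa,X$. The notation $o(\cdot)$ refers to $b\to0$, uniformly in these three.

**Step 1: splitting the kernel.** Write
$$(\kappa^2+|\xi|^2)^{-r}=\frac1{\Gamma(r)}\int_0^\infty s^{r-1}e^{-s\kappa^2}e^{-s|\xi|^2}ds=m_-(\xi)+m_+(\xi),$$
where $m_-$ comes from $s\le S$ and $m_+$ from $s>S$. Let $0\le\chi\le1$ be smooth and radial, supported in $B_{1/8}$, and equal to one on $B_{1/16}$. Put
$$\lambda_0=a\chi m_+,\qquad m=m_-+(1-\chi)m_+,\qquad k=m^\vee .$$
Then $\lambda=\lambda_0+am$.

For $S\ge2$ and $\kappa\le1$, the function $k_-=m_-^\vee$ is positive and satisfies
$$E_{k_-}\ge4\delta_1D,\qquad k_-\ge2\delta_2\ \text{ on }B_2,$$
where $\delta_1,\delta_2>0$ depend only on $L$ and $r$. The first bound follows from Proposition 1 and Lemma 1.

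As $S\to\infty$, $k-k_-$ tends to zero in the Schwartz space, uniformly in $\kappa$. Fix $S$ so large that
$$E_k\ge3\delta_1D,\qquad\sum_{x\in X'}|(k-k_-)(y-x)|\le\delta_2n_1, \tag{19}$$
for all $y$, all $n_1$, and all designs $X'$ with at most $n_1$ points in every open unit ball.

Since $r>L/2$, the functions $|x|^j|\nabla^jk|$, $j\le2$, are bounded and rapidly decreasing. The function $m$ has bounded derivatives. Both statements hold uniformly in $\kappa$.

Define
$$c=\frac{\lambda_0}{1+\lambda_0},\qquad\gamma=c^\vee,\qquad h=ab^{-2r}\le1,\qquad\omega=\int c^2,\qquad\eta=a\omega .$$
With $w=(\kappa^2+|\xi|^2)^r$ we have $c=a(1-mw)/(a+(1-am)w)$. The denominator is comparable to $(b+|\xi|)^{2r}$. Since $2r>2$, differentiation gives $|\nabla^jc|\le Ca(b+|\xi|)^{-2r-j}$ for $j\le2$. Also $c\ge h/C$ on $B_b$. As $4r>L+2$, it follows that
$$|\nabla^jc|\le Chb^{-j},\qquad\int c\le Chb^L,\qquad\omega\asymp h^2b^L,\qquad\int c^2|\xi|^2\le Cb^2\omega. \tag{20}$$
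Hence $\eta\asymp ah^2b^L=a^3b^{L-4r}$. Using $a=hb^{2r}$, we obtain
$$a^3+a^2hb^{L/2}+a^2h^2b^{L-2}+ah^2b^{L+1}=o(\eta). \tag{21}$$

We will repeatedly use the identity $W=W*\psi$ for $W\in L^1$ with spectrum in $B_{1/4}$. In particular, it gives $\sum_{x\in X}|W(x)|\le C\|W\|_1$ for $X\in\mathcal X$.

**Step 2: a lower bound that is exact on the lattice.** Let $X\in\mathcal P$. Put
$$M=(k(x-y))_{x,y\in X},\qquad Y=(I+aM)^{-1},\qquad k_t=k(\cdot-t),$$
and let $\langle\cdot,\cdot\rangle$ denote the sum of products over $X$. The absolute row sums of $M$ are bounded, so $Y$ is given by its Neumann series.

By the sum rule for reproducing kernels [1], $\|g\|_H^2$ is the minimum of $\int|\hat\ell|^2/\lambda_0+\int|\hat g_1|^2/(am)$ over the decompositions $g=\ell+g_1$. Insert this in Eq.(3) and maximize over $g_1$ with $\ell$ fixed. The maximum is attained at
$$g=\ell+ak_t-a\sum_{x\in X}\bigl(Y(\ell+ak_t)\bigr)_x\,k_x, \tag{22}$$
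and equals
$$F_t(\ell)=ak(0)+2\ell(t)-\int\frac{|\hat\ell|^2}{\lambda_0}-\langle\ell+ak_t,Y(\ell+ak_t)\rangle. \tag{23}$$
Thus $v_X(t)=\max_\ell F_t(\ell)$.

To choose $\ell$, define an operator on $\mathcal A$ by
$$(T_\xi\Psi)(X)=\sum_{x\in X}k(x)e^{-2\pi i\xi\cdot x}\Psi(X-x).$$
By Lemma 3 it is smooth in $\xi\in B_1$, with uniformly bounded derivatives. Put $\Theta(\xi)=(I+aT_\xi)^{-1}1\in\mathcal A$. A subscript $t$ on a functional means evaluation at $X-t$. The Neumann series gives
$$\Theta_t(\xi)=1-a\sum_{x}(Yk_t)_xe^{-2\pi i\xi\cdot(x-t)},\qquad\Theta_x(\xi)=\sum_yY_{xy}e^{-2\pi i\xi\cdot(y-x)}\quad(x\in X). \tag{24}$$

With $s_0=\sum_{v\in\Lambda}k(v)$, define
$$q_t(\xi)=\frac1{1+as_0}+\sum_x\varphi(x-t)\operatorname{Re}\bigl(\Theta_x(\xi)-\Theta_x(0)\bigr),\qquad V=\frac{\Theta}{1+c(q-1)} .$$
For an $\mathcal A$-valued function $V'$, write
$$[V']_t(y)=\int c(\xi)V'_t(\xi)e^{2\pi i\xi\cdot(y-t)}d\xi .$$
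We take $\ell_t=[V]_t$, which is real, and put $\mathcal F(X)=\operatorname{av}_tF_t(\ell_t)$. The function $\mathcal F$ is invariant under $O(L)$.

If $X=\Lambda$, then $Y$ is a convolution, and its multiplier is $q(\xi)$ by Eq.(24). Functions with spectrum in $B_{1/8}$ are not aliased on $\Lambda$, so $\langle\ell,Y\ell\rangle=\int q|\hat\ell|^2$. Eq.(23) is therefore maximized when $\hat\ell(\xi)e^{2\pi i\xi\cdot t}=\lambda_0\Theta_t/(1+\lambda_0q)=cV_t$. We conclude that
$$J(X)\ge\mathcal F(X),\qquad J(\Lambda)=\mathcal F(\Lambda). \tag{25}$$

**Step 3: expansion of the trial function.** A *symbol* is a function on $B_{1/8}$ of the form $\sum_\alpha f_\alpha(\xi)\Psi_\alpha$, where $f_\alpha\in C^2(\mathbf R^L)$ and $|\nabla^jf_\alpha|\le b^{-j}$ for $0\le j\le2$. Its norm is the infimum of $\sum_\alpha\|\Psi_\alpha\|$. We write $\mathcal O(\varepsilon)$ for a symbol of norm at most $C\varepsilon$.

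Symbols form a Banach space with bounded multiplication, and $c=\mathcal O(h)$ by Eq.(20). A smooth $\mathcal A$-valued function with uniformly bounded derivatives is $\mathcal O(1)$: cut it off and expand it in a Fourier series on the unit cube.

The function $(q(\xi)-q(0))/a$ is smooth in this sense, even, and zero at the origin. Hence it equals $\sum_{i,j}\xi_i\xi_j\mathcal O(1)$. Expanding the quotient that defines $V$, we get
$$V=1+as_0c-aT_\xi1+ac\sum_{i,j}\xi_i\xi_j\,\mathcal O(1)+\mathcal O(a^2), \tag{26}$$
where
$$[T_\xi1]_t(y)=\sum_xk(x-t)\gamma(y-x). \tag{27}$$

For coefficient functions $f_1,f_2$ of symbols, the product $W=(cf_1)^\vee(cf_2)^\vee$ is integrable and has spectrum in $B_{1/4}$. By Eq.(20),
$$\|\hat W\|_{C^2}\le\|cf_1\|_{C^2}\|cf_2\|_1\le Ch^2b^{L-2}. \tag{28}$$

**Step 4: extracting the pair energy.** Call a function on $\mathcal P$ *negligible* if it has order $o(\eta)$ in the sense of Definition 2. Constants are negligible. Write $F_t(\ell_t)=ak(0)+F^1+F^2+F^3+F^4$, where
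$$F^1=2\ell_t(t)-\int\frac{|\hat\ell_t|^2}{\lambda_0}-\int\ell_t^2,\qquad F^2=-2a\langle Yk_t,\ell_t\rangle-a^2\langle k_t,Yk_t\rangle,$$
$$F^3=\langle\ell_t,(I-Y)\ell_t\rangle,\qquad F^4=\int\ell_t^2-\sum_x\ell_t(x)^2 .$$
We treat their averages over $t$ in turn, using Eq.(21).

*The term $F^1$.* We have $F^1=\int c\,(1-|V_t-1|^2)\,d\xi$. This is a constant plus a local functional of norm $O(a^2hb^L)$. Its average is negligible.

*The term $F^2$.* By Eq.(24), its first part is $2\int cV_t(\overline{\Theta_t}-1)\,d\xi$. Up to a local functional of norm $O(a^2hb^L)$, this is $-2a\int c\,\overline{(T_\xi1)_t}\,d\xi$, whose average is the constant $-2a\int cm$.

By the last assertion of Lemma 3, the second part is $-a^2\sum_xk(x-t)^2$ plus a local functional of norm $O(a^3)$. The sum has constant average. Thus $\operatorname{av}_tF^2$ is negligible.

*The term $F^3$.* We have $I-Y=aM-a^2M^2Y$. For $M'=M$ and for $M'=M^2Y$, the sum $\sum_yM'_{xy}e^{2\pi i\xi\cdot(y-x)}$ is a symbol $\mathcal O(1)$ evaluated at $X-x$.

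Expand this symbol and both copies of $V=1+\mathcal O(a)$ into terms $f_\alpha\Psi_\alpha$. Each resulting term of $\operatorname{av}_tF^3$ has the form
$$\operatorname{av}_t\ (\Psi_1\Psi_2)(X-t)\sum_xW(x-t)\Psi_3(X-x),\qquad W=(cf_1)^\vee(cf_2f_3)^\vee .$$
Since $W=W*\psi$, Lemma 6 applies, with second functional $\sum_x\psi(x)\Psi_3(X-x)$. By Eq.(28), the terms containing at least two factors $a$ have total order $a^2h^2b^{L-2}$, and are negligible.

The remaining term is
$$a\operatorname{av}_x\sum_yk(y-x)(\gamma*\gamma)(y-x)=\text{constant}+\eta E_{k\zeta}(X),\qquad\zeta=\frac{\gamma*\gamma}\omega .$$
Here $\zeta$ is radial, $\zeta(0)=1$, and $|\nabla^2\zeta|\le Cb^2$ by Eq.(20). Hence
$$\|k\zeta-k\|_{\mathcal K}\le Cb^2. \tag{29}$$

*The term $F^4$.* Put $N(X)=\sum_x\psi(x)-1$. This functional vanishes on all copies of $\Lambda$, has $\operatorname{av}_yN_y=0$, and satisfies
$$F^4=-\int\ell_t(y)^2N_y\,dy .$$
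Insert Eq.(26) in both factors $\ell_t$.

- Products involving only $1+as_0c$ depend only on $y-t$, so they contribute zero to the average.
- The other products with at least two factors $a$ are negligible, by Lemma 6 and Eq.(28).
- The product of $1$ with $ac\,\xi_i\xi_j\mathcal O(1)$ leads to kernels $W=\gamma\cdot(c^2\xi_i\xi_jf_\alpha)^\vee$. These satisfy $\|\hat W\|_{C^1}\le Chb^{-1}\cdot b^2\omega$. By the second part of Lemma 6, this product has order $ah^2b^{L+1}$, and is negligible.

Only the product of $1$ with $-aT_\xi1$ remains. By Eq.(27) it contributes
$$\mathcal Q(X)=2a\operatorname{av}_yN_y\sum_x\bigl(\gamma\cdot(k*\gamma)\bigr)(y-x)=2a\sum_{p\ne0}|\hat X(p)|^2\,\bigl(c*(cm)\bigr)(p),$$
where $\hat X(p)$ are the Fourier coefficients of the counting measure of $X$. Since $c,m\ge0$, we have $\mathcal Q\ge0$. Also $\mathcal Q(\Lambda)=0$.

Altogether, $\mathcal F-\eta E_{k\zeta}-\mathcal Q$ is negligible and invariant under $O(L)$. Eqs.(12), (19), (25) and (29) now give, for small $b$,
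$$\mathcal F(X)-J(\Lambda)\ge(3\delta_1-o(1))\,\eta D(X)\ge\delta_1\eta D(X)\qquad(X\in\mathcal P). \tag{30}$$

**Step 5: clusters.** Let $X$ be any periodic design of density one. Take a period lattice with no nonzero vector shorter than 2. Let $X'$ be a maximal sub-multiset with these periods and with at most $n_1$ points in every open unit ball. By maximality, every removed point has at least $n_1$ points of $X'$ within distance 2.

Let $\vartheta$ be the density of the removed points. As in B.5, choose a periodic $\frac12$-separated set $Z$ of density $\vartheta$. Put $X^\circ=X'\cup Z$ and $n_0=n_1+n_L$, so that $X^\circ\in\mathcal P$. If $\vartheta=0$, Eqs.(25) and (30) suffice, so assume $\vartheta>0$.

Put $\Phi=k+m(0)\gamma^2/\omega$. There is a constant $C_1$, *independent of $n_1$*, that bounds both $\int|\Phi|$ and $\sup_y\sum_{z\in Z}|\Phi(y-z)|$. By averaging over translations, we can place $Z$ so that
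$$\operatorname*{mean}_{z\in Z}\sum_{x\in X^\circ}\Phi(z-x)\le2C_1. \tag{31}$$
On the other hand, Eq.(19) shows that every removed point $y$ satisfies
$$\sum_{x\in X^\circ}\Phi(y-x)\ge\delta_2n_1-C_1. \tag{32}$$
We now fix $n_1$ with $\delta_2n_1\ge3C_1+1$. This fixes $n_0$.

Let $g_t$ be the function (22) for the design $X^\circ$ with $\ell=\ell_t$. Put $\mathcal I(y)=\int g_t(y)^2dt$. Using $g_t$ in Eq.(3) for the design $X$, and averaging over $t$, gives
$$J(X)\ge\mathcal F(X^\circ)+\vartheta\Bigl(\operatorname*{mean}_{z\in Z}\mathcal I(z)-\operatorname*{mean}_{y\in X\setminus X'}\mathcal I(y)\Bigr). \tag{33}$$

We estimate $g_t(y)$ in $L^2(dt)$, uniformly in $y$. By Plancherel's identity, $[\mathcal O(1)]_t(y)$ has norm $O(hb^{L/2})$, and $[c\,\xi_i\xi_j\mathcal O(1)]_t(y)$ has norm $O(hb^{L/2+1})$. The absolute row sums of $Y-I$ are $O(a)$. Eqs.(22), (26) and (27) therefore give
$$g_t(y)=g^0(y-t)-a\sum_{x\in X^\circ}\bigl(k(x-t)\gamma(y-x)+\gamma(x-t)k(y-x)\bigr)+O_{L^2}\bigl(a^2+ahb^{L/2+1}\bigr),$$
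where $g^0=\gamma+ak+as_0\,\gamma*\gamma$.

Here $\|g^0\|_2=O(hb^{L/2})$, $\|g^0-\gamma\|_2=O(a)$, and the middle term has norm $O(ahb^{L/2})$. Squaring and using Eq.(21), we obtain
$$\begin{aligned}\mathcal I(y)&=\|g^0\|_2^2-2a\sum_{x\in X^\circ}\bigl(\gamma\cdot(k*\gamma)+k\cdot(\gamma*\gamma)\bigr)(y-x)+o(\eta)\\&=\|g^0\|_2^2-2\eta\sum_{x\in X^\circ}\Phi(y-x)+o(\eta).\end{aligned}$$
The second line uses Eq.(29) and the bound $\|k*\gamma-m(0)\gamma\|_2\le Cb\sqrt\omega$, which follows from Eq.(20).

By Eqs.(31) and (32), the bracket in Eq.(33) is at least $(2-o(1))\eta$. With Eq.(30), this gives
$$J(X)\ge J(\Lambda)+\delta_1\eta D(X^\circ)+\eta\vartheta$$
for small $b$, which is Eq.(8). ■

### B.7 Theorem 1

Pass to normalized units. If $C_*$ is large, Condition (5) implies $b\le b_0$. For periodic designs of density one, Eq.(6) follows from Lemma 2. Equality forces $\vartheta=0$ and $D(X)=0$, so $X$ is a copy of $\Lambda$ by Lemma 1. All copies have the same error.

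Now let $X$ be any design of density at most one. Choose integers $n'\ge n$ with $n'^L\ge\#(X\cap Q_n)$ and $n'/n\to1$. Add points to $X\cap Q_n$ until $Q_{n'}$ contains $n'^L$ of them, and repeat periodically. The resulting design $X_n$ satisfies $J(X_n)\ge J(\Lambda)$.

Fix $\varepsilon>0$. Take a smooth function $0\le\chi_1\le1$, supported inside $Q_1$ and equal to one on $Q_{1-\varepsilon}$, and put $\chi_n(x)=\chi_1(x/n)$. Commuting multiplication by $\chi_n$ with the Fourier multiplier $\lambda^{-1/2}$ gives
$$\|\chi_ng\|_H\le\Bigl(1+\int|\hat\chi_n(p)|\sup_\xi\Bigl|\sqrt{\tfrac{\lambda(\xi)}{\lambda(\xi+p)}}-1\Bigr|\,dp\Bigr)\|g\|_H=(1+o(1))\|g\|_H$$
as $n\to\infty$.

For $t\in Q_{(1-\varepsilon)n}$, let $g$ attain equality in Eq.(3) for $X_n$, and use $\chi_ng$ in Eq.(3) for $X$. Since $\sum_X(\chi_ng)^2\le\sum_{X_n}g^2$ and $\|g\|_H^2\le K(0)$, we get $v_X(t)\ge v_{X_n}(t)-o(1)$, uniformly in $t$. As $0\le v_{X_n}\le K(0)$, averaging gives $J(X)\ge J(\Lambda)-L\varepsilon K(0)$. Let $\varepsilon\to0$. ■

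### B.8 Theorem 2

Let $R$ be the radius of the ball of volume one. For $L\ge2$, the best lattice packing of balls has density less than one. Hence there is $R'<R$ such that every lattice of density one has a nonzero vector of length at most $2R'$. Fix $\varepsilon>0$ with $R'+3\varepsilon<R$, and put $R''=R'+3\varepsilon$.

Given $\Lambda'$, choose such a vector $q\in\Lambda'^*$. For $\kappa\le\varepsilon$ and $\xi\in B(q/2,\varepsilon)$, the integrand of Eq.(9) is at least
$$\frac{\lambda(\xi)\lambda(\xi-q)}{\lambda(\xi)+\lambda(\xi-q)}\ge\tfrac12(R'+2\varepsilon)^{-2r}.$$
Thus $J(\Lambda')\ge C^{-1}(R'+2\varepsilon)^{-2r}$.

For the competitor we use multicoset sampling [17]. Since $B_{R''}$ has volume less than one, there is an integer $n$ such that each set
$$I_\xi=\{j\in\mathbf Z^L:|\xi+j/n|\le R''\},\qquad\xi\in[0,1/n)^L,$$
has at most $n^L$ elements. Only finitely many different sets occur. Distinct characters are linearly independent, so for generic $x_1,\dots,x_{n^L}$ all the matrices $(e^{2\pi ij\cdot x_l/n})_{l,\,j\in I_\xi}$ have full column rank. Put $X=\{x_1,\dots,x_{n^L}\}+n\mathbf Z^L$.

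Take the Fourier transform of the data on each coset $x_l+n\mathbf Z^L$. At frequency $\xi$, this combines the components of the target at the frequencies $\xi+j/n$, with coefficients $e^{2\pi ij\cdot x_l/n}$. Applying left inverses of the matrices above defines a linear estimator with three properties:

- it reproduces every exponential with frequency in $B_{R''}$;
- it maps every other exponential to a function bounded by $C$;
- it maps the noise to a function of variance at most $C\sigma^2$.

The constant depends only on $X$. The conditional mean does at least as well as this estimator. For $2r\ge L+1$ and $\sigma^2\le R''^{-2r}$ we therefore have
$$J(X)\le C\Bigl(\int_{|\xi|>R''}\lambda+\sigma^2\Bigr)\le CR''^{-2r}.$$
The theorem follows with $\theta=(R''/(R'+2\varepsilon))^2$. ■

## References

[1] N. Aronszajn, "Theory of reproducing kernels," Trans. Amer. Math. Soc., vol. 68, pp. 337–404, 1950.

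[2] A. Baldi Antognini and M. Zagoraiou, "Exact optimal designs for computer experiments via Kriging metamodelling," J. Statist. Plann. Inference, vol. 140, pp. 2607–2617, 2010.

[3] K. J. Böröczky, D. Radchenko, and J. P. G. Ramos, "A quantitative stability result for the sphere packing problem in dimensions 8 and 24," J. Reine Angew. Math., 2024.

[4] A. Cohen, H. Cohn, and M. Viazovska, "The stealthiest particle configurations in 8 and 24 dimensions," arXiv:2609.03121, 2026.

[5] H. Cohn and N. Elkies, "New upper bounds on sphere packings I," Ann. of Math., vol. 157, pp. 689–714, 2003.

[6] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," J. Amer. Math. Soc., vol. 20, pp. 99–148, 2007.

[7] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, "Universal optimality of the $E_8$ and Leech lattices and interpolation formulas," Ann. of Math., vol. 196, pp. 983–1082, 2022.

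[8] J. H. Conway and N. J. A. Sloane, Sphere Packings, Lattices and Groups, 3rd ed., Springer, New York, 1999.

[9] T. Dalenius, J. Hájek, and S. Zubrzycki, "On plane sampling and related geometrical problems," Proc. Fourth Berkeley Symp. Math. Statist. Probab., vol. 1, pp. 125–150, 1961.

[10] S. Dasgupta, S. Mukhopadhyay, and J. Keith, "G-optimal grid designs for kriging models," arXiv:2111.06632, 2021.

[11] H. R. Künsch, E. Agrell, and F. A. Hamprecht, "Optimal lattices for sampling," IEEE Trans. Inform. Theory, vol. 51, pp. 634–647, 2005.

[12] B. Matérn, Spatial Variation, 2nd ed., Springer, Berlin, 1986 (first edition 1960).

[13] OpenAI, "Universal optimality of the triangular lattice," preprint, github.com/openai/math, September 2026.

[14] D. P. Petersen and D. Middleton, "Sampling and reconstruction of wave-number-limited functions in $N$-dimensional Euclidean spaces," Information and Control, vol. 5, pp. 279–323, 1962.

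[15] M. Sugiyama and H. Ogawa, "Active learning for optimal generalization in trigonometric polynomial models," IEICE Trans. Fundamentals, vol. E84-A, no. 9, pp. 2319–2329, 2001.

[16] F. Theil, "A proof of crystallization in two dimensions," Comm. Math. Phys., vol. 262, pp. 209–236, 2006.

[17] R. Venkataramani and Y. Bresler, "Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals," IEEE Trans. Inform. Theory, vol. 46, pp. 2173–2183, 2000.

[18] E. A. Yfantis, G. T. Flatman, and J. V. Behar, "Efficiency of kriging estimation for square, triangular, and hexagonal grids," Mathematical Geology, vol. 19, pp. 183–205, 1987.
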